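# The Detection Boundary of the Gaussian Mixture NPMLE in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How much heterogeneity can the Gaussian mixture nonparametric maximum likelihood estimator (NPMLE) overlook? We test a standard Gaussian population in $\mathbb R^d$ against one in which a fraction $n^{-\beta}$ is shifted by $\sqrt{2r\log n}$ in an unknown direction. Here $\beta\in(0,1)$ and $r>0$ are fixed, $d=n^{o(1)}$, and $d/(2\log n)\to c\in[0,\infty]$.

We find the exact detection boundary of the nonparametric likelihood ratio test. It equals the optimal Ingster–Donoho–Jin boundary if and only if $c=0$. For $0<c<1$ it is the larger of two explicit curves, and for $c\ge1$ it is $\beta=1/2$. We also find the boundary for every fixed inflated kernel variance, apart from one critical value. For $0<c<\infty$, we find it for the test based on the smallest variance that gives a one-atom fit. If $c>0$ and $r<1$, all these tests are powerless on a common interval of detectable values of $\beta$.

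## 1 Introduction

The NPMLE suggests two tests of homogeneity. One rejects when its likelihood is much larger than that of a single Gaussian. The other widens the kernel until the fit has one atom, and rejects when the required variance is large. The paper [RPT26] finds the null law of this critical variance and traces it to the observations of largest norm. We determine the power of both tests against sparse mixtures.

Consider $n$ independent observations and the hypotheses
$$H_0:\ \mathcal N(0,I_d),\qquad H_1:\ (1-n^{-\beta})\mathcal N(0,I_d)+n^{-\beta}\mathcal N(\mu,I_d),\quad |\mu|^2=2r\log n .$$
Throughout, $\beta\in(0,1)$ and $r>0$ are fixed, and
$$d=n^{o(1)},\qquad d/(2\log n)\to c\in[0,\infty].\tag{1.1}$$
With $\phi_\gamma$ the $\mathcal N(0,\gamma I_d)$ density, the two statistics are
$$\Lambda_\gamma=\max_G\sum_{i=1}^n\log\frac{\int\phi_\gamma(x_i-\theta)\,G(d\theta)}{\phi_\gamma(x_i-\bar x)},\qquad \Gamma=\inf\{\gamma>0:\Lambda_\gamma=0\}.$$
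The maximum is over all probability measures on $\mathbb R^d$. Thus $\Lambda_1$ is the usual nonparametric log likelihood ratio.

A statistic $T$ *detects* if $\mathbb P_0\{T>t_n\}+\mathbb P_1\{T\le t_n\}\to0$ for some sequence $t_n$. It is *powerless* if $\sup_t[\mathbb P_1\{T>t\}-\mathbb P_0\{T>t\}]\to0$. It has *boundary* $b(r)$ if it detects for $\beta<b(r)$ and is powerless for $\beta>b(r)$. We make no claim at equality.

The best possible boundary is that of Ingster and Donoho–Jin [Ing97, DJ04]:
$$\beta_{\rm opt}(r)=\begin{cases}\frac12+r,&r\le\frac14,\\ 1-(1-\sqrt r)_+^2,&r\ge\frac14.\end{cases}$$
Under (1.1), it is attainable without knowing the direction of $\mu$; see Section 2.1.

### 1.1 Main results

For $\gamma\ge1$, define
$$I_\gamma(r)=\sup_{0<t\le1}\Big\{(1-t)\gamma-r\,\frac{1-t}{t}+c\log t\Big\},\qquad \nu_\gamma=1-I_\gamma(0),\qquad a_\gamma=1-\frac{(\nu_\gamma)_+}{2},$$
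with $I_\gamma=0$ if $c=\infty$. The expected number of null observations with $|x|^2>2\gamma\log n$ is $n^{\nu_\gamma+o(1)}$. In particular, $\nu_1=c\log(e/c)$ for $c\le1$, read as zero at $c=0$, and $\nu_1=1$ for $c\ge1$.

**Theorem 1.1.** *Under (1.1), the statistic $\Lambda_1$ has boundary*
$$\beta_1(r)=\max\big\{a_1\,\beta_{\rm opt}(r/a_1),\ \ a_1-I_1(r)\big\}.$$
*So does $\Lambda_1+n|\bar x|^2/2$, the log likelihood ratio for the simple null.*

The first curve reflects the gain from fitting the rare component. The second reflects the extra observations of large norm that this component produces.

When $c>0$, the test misses every component with $\beta>1-\nu_1/2$, however large the constant $r$ is. The loss of power is also not monotone in the dimension. As $r\downarrow0$, the boundary tends to $\max\{1/2-\nu_1/4,\ \nu_1/2\}$. This falls from $1/2$ to $1/3$ and returns to $1/2$ as $c$ runs from $0$ to $1$.

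For $\gamma>1$, put
$$C_\gamma(r)=\max_{\tau\ge0}\Big[\min\Big\{a_\gamma,\frac{(\sqrt r+\tau)^2}{\gamma}\Big\}-\tau^2\Big],\qquad \beta_\gamma(r)=\max\{C_\gamma(r),\ a_\gamma-I_\gamma(r)\}.$$
For $0<c<\infty$, let $\gamma_c>\max\{1,c\}$ be the unique solution of $\nu_\gamma=0$.

**Theorem 1.2.** *Assume (1.1).*

1. *For each fixed $\gamma>1$ with $\nu_\gamma\ne0$, the statistic $\Lambda_\gamma$ has boundary $\beta_\gamma(r)$.*
2. *If $0<c<\infty$, the critical variance $\Gamma$ has boundary $\beta_{\gamma_c}(r)$.*

Since $\beta_{\gamma_c}(r)=1$ for large $r$, inflation restores power against rare, distant components. It cannot restore optimality.

**Corollary 1.3.** *If $c=0$, then $\beta_1=\beta_{\rm opt}$. If $c>0$ and $0<r<1$, then $\sup_{\gamma\ge1}\beta_\gamma(r)<\beta_{\rm opt}(r)$.*

### 1.2 Ideas of the proof

Take $\gamma=1$ and $0<c<1$. An observation with $|x|^2>2\log n$ profits from an atom of its own. Such observations make the null statistic of size $n^{\nu_1}$, with fluctuations of size $n^{\nu_1/2}$. Near the boundary, the alternative therefore changes the statistic by about the square root of its value.

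We estimate this change directly, by coupling the two samples and using convexity in the data. The problem becomes to bound the posterior weight that shifted observations place on spurious atoms.

Atoms near the radial edge are charged to nearby observations. For interior atoms, we construct a separate dual certificate on each shell around a chosen point. Nonnegativity of the mixing measure lets us discard all other shells. Localization costs a factor $(4/3)^{d/2}$, which is smaller than $n^{\nu_1/4}$ whenever it is needed. That margin is enough to give the exact boundary.

### 1.3 Related literature

The closest result is due to Jiang and Zhang [JZ16], who proved that the nonparametric likelihood ratio test attains $\beta_{\rm opt}$ in dimension one. Its null behavior and that of related tests are studied in [Har85, GKV18, JZ19, ZV26]. The multivariate risk and support bounds of [SG20, HSW26] have dimension-dependent constants. Verzelen and Arias-Castro [VAC17] study high-dimensional mixture detection by other methods.

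The radial threshold and the entropy form of the likelihood come to us from [RPT26]. We use its Gumbel limit in the second part of Theorem 1.2. Poincaré inequalities are applied to the maximized likelihood in [GGMT26]. Our lower bound on fluctuations follows Chatterjee's perturbation method [Cha19]. The shell estimate is analogous to Ugaheri's maximum principle in potential theory [Uga50].

## 2 Likelihood Geometry and Uniform Estimates

This section fixes the coupling and collects the deterministic and empirical-process estimates used in every regime.

### 2.1 Notation and exponents

Put $L=\log n$, $R=\sqrt{2L}$, $\rho=\sqrt r$, $p=n^{-\beta}$, and $P_\theta=\mathcal N(\theta,I_d)$. By rotation invariance, take $\mu=\rho Re_1$. The null sample is $Z_1,\dots,Z_n$. The alternative sample is $X_i=Z_i+\xi_i\mu$, with independent Bernoulli$(p)$ variables $\xi_i$. Call $X_i$ *marked* if $\xi_i=1$. The null sample has no marked points.

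For the sample under discussion, $x_i$ denotes its points, $\hat P$ its empirical average, and $P$ the law of one observation with its mark. Let $\pi(x)=\mathbb P\{\xi_i=1\mid X_i=x\}$. For both samples,
$$\pi\,dP\le2p\,dP_\mu .\tag{2.1}$$

An event is *overwhelming* if it has probability $1-O(n^{-5})$. We work on the overwhelming event that all points have norm at most $R_*/2$, where $R_*$ is a large multiple of $\sqrt{d+L}$. We write $U\preceq U'$ if $\mathbb P\{U>n^aU'\}\to0$ for every $a>0$. The number $\varepsilon>0$ is small and fixed. Constants $C$ may depend on $\beta,r,c,\gamma$, but not on $\varepsilon$.

The standard large-deviation estimate for a noncentral chi-square variable is
$$P_\theta\{|x|^2\ge2\gamma L+o(L)\}=n^{-I_\gamma(|\theta|^2/R^2)+o(1)},\tag{2.2}$$
uniformly for $|\theta|=O(R)$. The function $I_\gamma(r)$ is continuous, and is $1$-Lipschitz in $\gamma$. Write
$$\nu=\nu_\gamma,\qquad s=1-\beta-I_\gamma(r).$$
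If $c<\gamma$, then $I_\gamma(r)<I_\gamma(0)$ for every $r>0$. Hence $\nu<1$ and $\nu-\beta<s$.

The squared Hellinger distance between the two one-observation laws satisfies $H^2\asymp P_0\min\{y^2,|y|\}$, where $y=p(dP_\mu/dP_0-1)$. This one-dimensional integral gives $nH^2=n^{h+o(1)}$ (see [CW14]), where
$$h=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,&r\ge\beta.\end{cases}$$
Always $h>1-2\beta$. Moreover, $h-(1-a)$ has the sign of $a\beta_{\rm opt}(r/a)-\beta$. Theorem 1.1 therefore compares $\max\{h,s\}$ with $\nu/2$.

If $h<0$, every test is powerless. If $h>0$, let $\ell$ be the true log likelihood ratio of the sample. Markov's inequality for $e^{\pm\ell/2}$ gives
$$\mathbb P_0\{\ell>0\}\le e^{-nH^2/2},\qquad \mathbb P_1\{\ell\le nH^2/2\}\le e^{-nH^2/4}.\tag{2.3}$$
These bounds survive maximization over an $n^{-2}$-net of values of $\mu$, which has size $e^{O(dL)}$. Thus $\beta_{\rm opt}$ is attainable with the direction unknown.

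### 2.2 The fitted measure

Fix $\gamma\ge1$ and write $\Lambda=\Lambda_\gamma$. Set
$$k_\theta(x)=e^{(\theta\cdot x-|\theta|^2/2)/\gamma},\qquad k_w=\int k_\theta\,w(d\theta),\qquad \chi(x)=\min\{1,ne^{-|x|^2/(2\gamma)}\}.$$
Let $\hat G$ be a measurably chosen NPMLE, and put $f=k_{\hat G}$. Then $\Lambda=\sum_i\log f(x_i)-n|\bar x|^2/(2\gamma)$. The optimality conditions [Lin83] state that
$$\hat P[k_\theta/f]\le1\quad\text{for all }\theta,\qquad\text{with equality on }\operatorname{supp}\hat G.\tag{2.4}$$
Taking $\theta=x_i$ gives $1/f(x_i)\le ne^{-|x_i|^2/(2\gamma)}$. Differentiating at a support point gives $\theta=\hat P[xk_\theta/f]$. So $\hat G$ lies in the convex hull of the data and has mean $\bar x$.

Let $\Pi_i(d\theta)=k_\theta(x_i)\hat G(d\theta)/f(x_i)$ be the $i$th posterior. By (2.4), these average to $\hat G$. Define
$$V=\int|\theta-\bar x|^2d\hat G,\qquad g_i=\frac1\gamma\int(\theta-\bar x)\,d\Pi_i,\qquad \Psi(y)=\log\int k_{\theta-\bar x}(y)\,d\hat G .$$

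**Lemma 2.1.** *The function $\Psi$ is convex, $\Psi\ge-V/2$, $\nabla\Psi(x_i-\bar x)=g_i$, and $\Lambda=\sum_i\Psi(x_i-\bar x)$. For every other sample $x'$,*
$$\Lambda(x')\ge\Lambda(x)+\sum_ig_i\cdot(x_i'-x_i).\tag{2.5}$$
*Also $\sum_i|g_i|^2\le nV\le\sum_i|x_i|^2$, and for $0<\gamma'<\gamma$,*
$$\Lambda_\gamma\le \frac{nV}2,\qquad \Big(\frac1{\gamma'}-\frac1\gamma\Big)\frac{nV}2\le\Lambda_{\gamma'}.\tag{2.6}$$
*Under the null, $\operatorname{Var}\Lambda\le\mathbb E\sum_i|g_i|^2$.*

*Proof.* The assertions about $\Psi$ and the bounds on $\sum|g_i|^2$ follow from differentiation and Jensen's inequality. Since $\sum_ig_i=0$, convexity and $\Lambda(x')\ge\sum_i\Psi(x_i'-\bar x')$ give (2.5). Thus $\Lambda$ is convex with gradient $(g_i)$ almost everywhere, and the Gaussian Poincaré inequality applies.

For (2.6), center the data and let $\mathcal I=\sum_i\mathrm{KL}(\Pi_i\|\hat G)$. The identity $\theta=\hat P[xk_\theta/f]$ gives $\Lambda_\gamma=nV/(2\gamma)-\mathcal I$. The Gibbs variational inequality, with the same posteriors, gives $\Lambda_{\gamma'}\ge nV/(2\gamma')-\mathcal I$. Both $\mathcal I$ and $\Lambda_\gamma$ are nonnegative. □

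Suppose $c<\infty$. Call the fit *concentrated* if $V+|\bar x|\le n^{-a}$ for some constant $a>0$. Let $w$ be the restriction of $\hat G$ to $\{|\theta|>\varepsilon R\}$, and let $W$ be its mass. Put
$$u_i=k_w(x_i)/f(x_i),\qquad f_0=f-k_w,\qquad \delta=L^2(V+|\bar x|).$$

**Lemma 2.2.** *For a concentrated fit and large $n$, we have $\hat Pu=W\le V$ and $f_0\ge1-\delta$ on $\{|x|\le R_*\}$. Moreover,*
$$|g_i|\le CRu_i+n^{C\varepsilon}V,\qquad \log f(x_i)\le CLu_i+n^{C\varepsilon}\delta,\qquad u_i\le|1-1/f(x_i)|+2\delta .$$

*Proof.* The first claim follows from (2.4) and Markov's inequality. The central part of $\hat G$ has first moment of norm at most $|\bar x|+R_*W$, and second moment at most $V+|\bar x|^2$. Hence $1+z\le e^z\le1+z+z^2e^{|z|}$ gives
$$1-\delta\le f_0\le1+n^{C\varepsilon}\delta.$$
The last two bounds of the lemma follow from $f(x_i)=f_0(x_i)/(1-u_i)$, using $\log f\le R_*^2$ when $u_i>1/2$.

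Finally, $\gamma g_if(x_i)=\int(\theta-\bar x)\{k_\theta(x_i)-k_{\bar x}(x_i)\}d\hat G$. The central part has norm at most $n^{C\varepsilon}V$. The rest has norm at most $CR\{k_w(x_i)+W\}$. □

### 2.3 Concentration of weighted fields

Put $M=dL^2$. For $R'\le R$, define $\chi_{R'}(x)=\min\{1,e^{(R'^2-|x|^2)/2}\}$ and
$$\zeta_{R'}(\theta)=\begin{cases}e^{|\theta|^2/2-R'^2/4},&|\theta|\le R'/2,\\ e^{-(R'-|\theta|)_+^2/2},&|\theta|\ge R'/2.\end{cases}$$

**Lemma 2.3.** *Let $\psi$ be a deterministic function of an observation and its mark. Each statement below fails with probability at most $e^{-L^2/C}$.*

1. *Suppose $0\le\psi\le2ne^{-|x|^2/(2\gamma)}$, and let $F_\theta$ be $\psi k_\theta$ or its minimum with a constant. For all $|\theta|\le R_*$,*
$$|(\hat P-P)F_\theta|\le M\big\{(PF_\theta^2/n)^{1/2}+\|F_\theta\|_\infty/n+n^{-2}\big\}.$$
2. *Suppose $\gamma=1$, $0\le\psi\le2\chi_{R'}$, and $\psi^2dP\le4\chi_{R'}^2dP_0$. Then the preceding bound is at most $CMe^{(R'^2-R^2)/4}\zeta_{R'}(\theta)$.*
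3. *Suppose $c<\infty$ and $|\psi|\le2\cdot\mathbf 1\{|x|\le R_*\}$. For a given $y\le R$, the derivatives of $(\hat P-P)[\psi k_\theta]$ of orders $0,1,2$ are at most $e^{CR(1+y)}n^{-1/2}$ on $\{|\theta|\le y\}$.*

*Proof.* In part 1, $F_\theta$ is $2n$-Lipschitz in $\theta$. Apply Bernstein's inequality on an $n^{-3}$-net, whose logarithmic size is $O(dL)$. In part 3, the integrand and its first three derivatives are bounded by $e^{CR(1+y)}$. Hoeffding's inequality on the same net proves the claim.

For part 2, let $J=\|\chi_{R'}k_\theta\|_\infty=e^{R'^2/2-(R'-|\theta|)_+^2/2}$, which is at most $e^{R'^2/2}\zeta_{R'}$. It remains to show that
$$P_0(\chi_{R'}k_\theta)^2\le e^{R'^2/2}\zeta_{R'}^2.$$
For $|\theta|\le R'/2$, use $P_0k_\theta^2=e^{|\theta|^2}$. Otherwise let $z=x\cdot\theta/|\theta|$. Considering $z\le R'$ and $z\ge R'$ separately gives $\chi_{R'}k_\theta\le Je^{R'(z-R')/2}$. The second moment is therefore at most $J^2e^{-R'^2/2}$. □

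## 3 The Size of the Fit

This section shows that the fit is concentrated when $c<\gamma$. It also proves the null variance bound
$$\operatorname{Var}\Lambda(Z)\le n^{\nu_++o(1)}.\tag{3.1}$$

### 3.1 Unit variance

**Proposition 3.1.** *Let $\gamma=1$ and $c<1$. With overwhelming probability, both fits are concentrated. For every $a>0$, the null fit overwhelmingly satisfies $\Lambda\le n^{\nu+a}$ and $V\le n^{(\nu-1)/2+a}$. Moreover, (3.1) holds.*

*Proof.* Put $R'=R\sqrt{1-2\varepsilon}$ and $b(x)=e^{(|x|^2-R'^2)/4}$. Let $\kappa=n^{(\nu-1)/2+2\varepsilon}$ under the null, and add $\sqrt p$ to it under the alternative. Define
$$\psi=(1+b)^{-2}\mathbf 1\{|x|\le R_*\}+\kappa\mathbf 1\{|x|^2\le d\},\qquad F(\theta)=\hat P[\psi(k_\theta-1);\ \text{unmarked}].$$
Use $\log f\le\psi f-1-\log\psi$ at unmarked points, and $\log f\le CL$ at marked points. We have $\psi-1-\log\psi\le CL(\min\{1,b^2\}+\kappa^2)$. Optimizing the bound $\min\{1,b^2\}\le b^{2(1-t)}$ gives $P_0\min\{1,b^2\}\le n^{\nu-1+2\varepsilon+o(1)}$. Overwhelmingly, therefore,
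$$0\le\Lambda\le n^{1+o(1)}\kappa^2+n\int F\,d\hat G.\tag{3.2}$$

Let $v=\nabla F(0)$. Its mean is zero, so $|v|\le n^{-1/2+o(1)}$ by Lemma 2.3. We claim that
$$F(\theta)\le\theta\cdot v-\kappa L^{-1}\min\{1,|\theta|^2\}\qquad(|\theta|\le R_*).\tag{3.3}$$
Both terms of $\psi$ decrease with $|x|$, so both contribute nonpositively to $\mathbb EF(\theta)$. The Poisson mixture formula for the noncentral chi-square law, with Stirling's formula, gives
$$(P_0-P_\theta)\{|x|^2\le d\}\ge(1-e^{-|\theta|^2/2})\big[\mathbb P\{\chi^2_d\le d\}-\mathbb P\{\chi^2_{d+2}\le d\}\big]\ge\frac{\min\{1,|\theta|^2\}}{C\sqrt d}.$$
For $|\theta|\le1$, Taylor's theorem and Lemma 2.3(3) now prove (3.3).

For $|\theta|\ge1$, the first term of $\psi$ contributes to $(P_\theta-P_0)\psi$ at most
$$2P_0\min\{1,b\}-\tfrac12P_\theta\min\{1,b\}.$$
The positive term is $o(\kappa/L)$. Restricting to $x\cdot\theta/|\theta|\ge\min\{2|\theta|,R'\}$ gives $P_\theta\min\{1,b\}\ge\zeta_{R'}(\theta)/(CR)$. This dominates the fluctuation $CMn^{-\varepsilon}\zeta_{R'}(\theta)$ in Lemma 2.3(2). The remaining errors are $n^{-1/2+o(1)}$, so (3.3) holds.

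Since $\hat G$ has mean $\bar x$ and $|\bar x||v|\le n^{o(1)}\kappa^2$, we obtain $\Lambda\le n^{1+o(1)}\kappa^2$ and $V\le n^{o(1)}\kappa$. This proves the first two assertions.

For (3.1), note that $(1-1/f)^2\le C(\log f-1+1/f)$ when $f\ge1/2$. Also $\hat P[1/f]\le1$. Hence
$$\sum_i(1-1/f(x_i))^2\le C(\Lambda+n|\bar x|^2).$$
Lemma 2.2 gives $\sum|g_i|^2\le n^{\nu+C\varepsilon}$ overwhelmingly under the null. On the exceptional event, use $\sum|g_i|^2\le\sum|Z_i|^2$ and Cauchy–Schwarz. Lemma 2.1 completes the proof. □

### 3.2 Inflated variance

Let $\gamma>1$ and $c<\gamma$. We consider the alternative only when $\beta>C_\gamma(r)$. In that case we can declare some marked points *bad*, and all other points *good*, so that
$$pP_\mu\big[e^{(x\cdot e_1)^2/(2\gamma_0)};\ \text{good}\big]\le n^{-\eta},\qquad \mathbb E\,\#\{\text{bad}\}\le n^{\nu_+/2-\eta}\tag{3.4}$$
for some $\eta>0$ and $\max\{1,c\}<\gamma_0<\gamma$.

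Indeed, if $\beta>a_\gamma$, declare every marked point bad. Otherwise, $\beta>C_\gamma(r)$ implies $(\rho+\tau)^2/\gamma-\tau^2<\beta$ for $0\le\tau\le\sqrt{a_\gamma-\beta}$. The left side increases on $\tau\le0$. So the inequality persists, with a slightly smaller $\gamma_0$, for all $\tau\le\tau_1$, where $\tau_1>\sqrt{a_\gamma-\beta}$. Declare a marked point bad if $Z_i\cdot e_1>\tau_1R$. Gaussian integration gives (3.4).

For kernels of any variance $\gamma'\ge\gamma_0$, integrating out the other coordinates yields
$$P[k_\theta;\ \text{good and marked}]\le n^{-\eta},\qquad P_0k_\theta=e^{-(\gamma'-1)|\theta|^2/(2\gamma'^2)}.\tag{3.5}$$
Under the null there are no bad points, and any $\gamma_0\in(\max\{1,c\},\gamma)$ may be used.

**Proposition 3.2.** *Fix $\gamma_0\le\gamma''<\gamma'$. Let $m$ count the points that are bad or satisfy $|x_i|^2>2\gamma''L$. Overwhelmingly, $\Lambda_{\gamma'}\le CLm$. Consequently, the fit at variance $\gamma$ is concentrated, and*
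$$nV\preceq n^{\nu_+}\ \text{under the null},\qquad nV\preceq n^{\nu_+}+n^s\ \text{under the alternative}.$$
*Moreover, (3.1) holds.*

*Proof.* Use kernels of variance $\gamma'$. Let $T$ be the remaining subsample, and put $F(\theta)=\hat P[\mathbf 1_Tk_\theta]$. Fix a small $\varepsilon_0>0$. Each summand is at most $n^{\gamma''/\gamma'}$. Thus (3.5) and Lemma 2.3(1) give $F=o(1)$ for $\varepsilon_0R\le|\theta|\le R_*$.

Both $p$ and $P_0\{|x|^2>2\gamma''L\}$ are polynomially small. By Lemma 2.3(3), on $\{|\theta|\le\varepsilon_0R\}$ the function $F$ and its first two derivatives are polynomially close to those of $P_0k_\theta$. So $\log F$ is concave on the unit ball, $F$ is bounded away from one outside it, and the subsample mean $\bar x_T$ is polynomially small. Therefore
$$F(\theta)\le F(0)e^{\theta\cdot\bar x_T/\gamma'}\qquad(|\theta|\le R_*).$$
This is condition (2.4) for the one-atom fit to $T$. It suffices to check it on this ball, because a sum of Gaussian bumps is maximized in the convex hull of its centers.

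It follows that $T$ contributes at most $n|\bar x_T-\bar x|^2\le CLm$ to $\Lambda_{\gamma'}$. Each other point contributes at most $CL$. Now take $\gamma'=\gamma-\varepsilon$ and $\gamma''=\gamma-2\varepsilon$, and apply (2.6), (2.2) and (3.4). Under the null, $nV\le n^{\nu_++3\varepsilon}$ holds overwhelmingly, so Lemma 2.1 gives (3.1). □

## 4 Localization of the Fitted Mass

The bounds of Section 3 do not say which observations the noncentral atoms explain. This section controls $\sum_i\pi(x_i)u_i$, the share attributable to the rare component.

### 4.1 Atoms at the radial edge

**Lemma 4.1.** *Let $c<\gamma$, and suppose the fit is concentrated with probability tending to one. Classify the observations as good or bad by a deterministic rule. Let $\Theta$ be a deterministic set with $\sup_{\theta\in\Theta}P[\chi k_\theta;\ \text{good}]\to0$. Then*
$$\sum_i\pi(x_i)\Pi_i(\Theta)\preceq n^s+\#\{\text{bad}\},\qquad n\hat G(\Theta)\preceq n^\nu+n^s+\#\{\text{bad}\}.$$
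*Under the null, the term $n^s$ can be omitted from the second bound.*

*Proof.* Call $x_i$ *close* to $\theta$ if $\chi k_\theta(x_i)>ne^{-\sqrt L}$. Completing the square shows that this forces $|x_i-\theta|^2\le2\gamma\sqrt L$ and
$$x_i\in E:=\{|x|^2\ge2\gamma(L-\sqrt L)\}.$$
We have $1/f\le2\chi$ on the sample. Lemma 2.3(1), with truncation at $ne^{-\sqrt L}$, shows that good points which are not close contribute $o(1)$ to (2.4), uniformly on $\Theta\cap\operatorname{supp}\hat G$. Hence $\hat G|_\Theta\le w_1+w_2$, where
$$w_1(d\theta)=\frac2n\sum_{i\text{ unmarked}}\mathbf 1\{x_i\text{ close to }\theta\}\Pi_i(d\theta),\qquad w_2=\frac2n\sum_{i\text{ bad, or marked and in }E}\Pi_i .$$
The mass bound follows from (2.2).

By (2.4), $w_2$ contributes at most $nw_2(\mathbb R^d)$ to the first sum. Points in $E$ contribute at most $\sum_i\pi\mathbf 1_E(x_i)\preceq n^s$, by (2.1). Closeness bounds what remains by
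$$n^{-1+o(1)}\sum_{i\text{ unmarked},\,x_i\in E}\ \ \sum_{x_j\notin E}\pi(x_j)k_{x_i}(x_j).$$
Its expectation is at most $n^{1+o(1)}pP_\mu[U\mathbf 1_{E^c}]$, where $U(y)=\int_Ek_x(y)P_0(dx)$.

The function $U$ is radial, and $P_0U\le P_0(E)$. The likelihood ratio of $|x|$ under $P_\mu$ and $P_0$ is increasing, so on $E^c$ it is at most $P_\mu(E)/P_0(E)$. Thus $P_\mu[U\mathbf 1_{E^c}]\le P_\mu(E)$. Equation (2.2) and Markov's inequality finish the proof. □

### 4.2 Interior atoms at unit variance

Let $\gamma=1$ and $0<c<1$, and put $\lambda=\min\{c,\frac12\}\log(4/3)$. Since $\nu\ge\min\{c,\frac12\}\log(2e)$,
$$\lambda<\nu/4.\tag{4.1}$$
Let $S=n^h$. Put $(\pi_*,S_*)=(0,0)$ under the null, and $(\pi_*,S_*)=(\pi,\ n^h+n^s)$ under the alternative. In both cases $(1-\pi_*)dP\le dP_0$. Finally, put $\bar S=S_*+n^{2\lambda}$.

**Proposition 4.2.** *Suppose $r<\beta$ and $h\ge0$. Under either hypothesis,*
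$$\delta\preceq n^{\nu-1}+n^{C\varepsilon}\sqrt{\bar S/n},\tag{4.2}$$
$$\sum_i\pi(x_i)u_i\preceq n^s+n^{C\varepsilon}\Big(\bar S+\sqrt{\bar SS}\Big).\tag{4.3}$$
*Under the null, (4.2) needs no condition on $\beta$ and $r$.*

*Proof.* Put $t=\min\{1,(\beta+r)/(4r)\}\in(\frac12,1]$ and $\mu'=t\mu$. The condition $h\ge0$ gives $|\mu'|\le R/2$. From $\pi\le2\min\{1,pk_\mu\}$ and (2.1),
$$\pi\le2(pk_\mu)^t=2\sqrt{S/n}\,e^{-|\mu'|^2/2}k_{\mu'},\qquad P\pi^2\le4P_0(pk_\mu)^{2t}=4S/n.\tag{4.4}$$
These facts are not used in proving (4.2) under the null.

*Step 1: three zones.* Put $\tau_0^2=(\frac14-\frac c2)_+$, and fix $\tau_1\in(\frac12,1)$ with $\tau_1^2+c>1$. Divide $\{|\theta|>\varepsilon R\}$ into an inner zone $|\theta|\le\tau_0R$, an outer zone $|\theta|>\tau_1R$, and the middle zone between them. The inner zone is empty if $c\ge1/2$.

On the outer zone, $P_\theta\chi\to0$ uniformly. Apply Lemma 4.1, calling a point bad if $\pi_*>1/2$. This zone has mass $\preceq(n^\nu+S_*)/n$ and contributes $\preceq n^s+S_*$ to (4.3).

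Let $B=\{|x|\le R\}$ and $\zeta=\zeta_R$. On the middle zone,
$$M\zeta(\theta)=o\{P_\theta(B^c)\}\quad\text{uniformly}.\tag{4.5}$$
To see this, put $\tau=|\theta|/R$. Then
$$-\frac{\log\zeta(\theta)}L=\max_{1/2\le t\le1}\Big\{1-t-\tau^2\frac{1-t}t\Big\}>0.$$
The maximizer $t_*$ in $I_1(\tau^2)$ is at least $1/2$, because $\tau^2+c/2\ge1/4$. If $t_*<1$, the extra term $c\log t_*$ makes $I_1(\tau^2)$ strictly smaller than the displayed value. If $t_*=1$, then $I_1(\tau^2)=0$. Compactness and (2.2) give (4.5).

*Step 2: a localized certificate.* Let $w'\le w$ be a measure, and let $0\le b\le1$ vanish outside $B$. At each observation,
$$(1-\delta)\frac{k_{w'}}f\le(1-\pi_*)(\chi-b)k_{w'}+2b^2+2\pi_*^2+\pi_*\mathbf 1_{B^c}.\tag{4.6}$$
Inside $B$, this follows from $f\ge(1-\delta)(1+k_{w'})$ and $z/(1+z)\le(1-a)z+a^2$, with $1-a=(1-\pi_*)(1-b)$. Outside $B$, it follows from $k_{w'}/f\le\min\{1,\chi k_{w'}\}$.

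Fix $v\in\{0,\mu'\}$, and put
$$A_v(x)=(2/3)^{d/2}\exp\{|x|^2/6+v\cdot x/3-|v|^2/3\}.$$
Gaussian integration gives
$$P_\theta A_v=e^{|\theta|^2/2-|\theta-v|^2/4},\qquad P_0A_v^2=(4/3)^{d/2}.$$
Split the inner zone into $O(L)$ cells $j\le|\theta-v|^2<j+1$. For the $j$th cell, set $b_j=M^2n^{-1/2}e^{(j+1)/4}A_v$. On that cell, $P_\theta b_j/(M^2\zeta)\in[1,2]$.

Truncating $b_j$ does little harm. The tilt of $P_\theta$ by $b_j$ is $\mathcal N((3\theta+v)/2,\frac32I_d)$. Under this law, $\log b_j$ has variance $O(L)$ and mean
$$\log P_\theta b_j+\frac{|\theta+v|^2}8+\frac d2\Big(\frac12-\log\frac32\Big)\le\Big\{-\frac38+\frac32\tau_0^2+\frac c{10}+o(1)\Big\}L\le-\frac{cL}2 .$$
Hence $P_\theta\min\{\frac14,b_j\}\ge M^2\zeta/2$. Treat the middle zone as one more cell, with $b_j=0$.

Let $Q=\{|x|^2\ge d+\varepsilon^2L\}$. Then $P_\theta(Q)\to1$ uniformly for $|\theta|>\varepsilon R$, while $P(Q)\le n^{-\iota}$ for some $\iota=\iota(\varepsilon)>0$. For $0\le\Delta\le1/32$, define
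$$b^\circ=\mathbf 1_B\big[\min\{\tfrac14,b_j\}+8\Delta\mathbf 1_Q\big],\qquad D(\theta)=1-\delta-\hat P[(1-\pi_*)(\chi-b^\circ)k_\theta].$$
Under $P_\theta$, the density of $|x|^2/2$ is $e^{-y}$ times an increasing function of $y$. Therefore $P_\theta(1-\chi)\ge P_\theta(B^c)/2$. Lemma 2.3(2) and (4.5) now give, on each cell,
$$D(\theta)\ge\tfrac18P_\theta(B^c)+3\Delta-\delta+\zeta(\theta)\mathbf 1_{\rm inner}.\tag{4.7}$$
Both sides are affine in $\Delta$, so this holds simultaneously for all allowed $\Delta$.

Put $T(\theta)=\hat P[\pi(1-\pi_*)\mathbf 1_Bk_\theta]$. In (4.6), take $b=b^\circ+\kappa\pi\mathbf 1_B/2$ with $0\le\kappa\le1$, and let $w'$ be the restriction of $w$ to a cell. Average over the sample and use (2.4). We obtain
$$\int_{\rm cell}\Big(D+\frac\kappa2T\Big)dw\preceq\frac{S_*+\kappa^2S}n+n^{-\iota}\Delta^2+\frac{e^{j/2}n^\lambda}n\mathbf 1_{\rm inner}.\tag{4.8}$$
Here we used (4.4) and $P\min\{\frac14,b_j\}^2\le2P_0b_j^2+4P\pi_*^2$. Markov's inequality makes the bound simultaneous over the $O(L)$ cells.

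*Step 3: the central part.* Let $G_0$ be the normalized central part of $\hat G$. Write $q=k_{G_0}$, $m_0=\int\theta\,dG_0$ and $V_0=\int|\theta|^2dG_0$. Put $\eta=n^{C\varepsilon}\sqrt{\bar S/n}$. Under the alternative, $p\le\sqrt{S/n}$. Thus Lemma 2.3(3) gives, for $|\theta|\le\varepsilon R$,
$$|\bar x|\le\eta,\qquad \hat Pk_\theta\le1+\theta\cdot\bar x+\eta|\theta|^2,\qquad \hat P[(k_\theta-1)(|x|^2-d)]\ge|\theta|^2-\eta .$$
By (2.4), $\hat P[(q-1)/f]\ge0$, or equivalently $\hat P[(1-u)(1-1/q)]\ge0$. Since $q\ge1-\delta$, this gives $\hat P[1-1/q]\ge-2\delta W$. Hence
$$\hat P[(q-1)^2/q]\le\eta|m_0|+\eta V_0+2\delta W.$$
Cauchy–Schwarz against $|x|^2-d$ yields
$$(V_0-\eta)_+^2\le CL^2(\eta|m_0|+\eta V_0+\delta W).$$
Also $|m_0|\le2(\eta+R_*W)$ and $\delta\le L^2(V_0+R_*^2W+\eta)$. Solving these inequalities gives
$$\delta\le L^C(\eta+W).\tag{4.9}$$

*Step 4: proof of (4.2).* Take $v=0$, $\kappa=0$ and $\Delta=\delta+\sqrt{\bar S/n}$, which is allowed by Proposition 3.1. Then $D\ge\Delta$ on all cells. On the $j$th inner cell we also have $D\ge n^{-1/2}e^{j/2}$. Summing (4.8) and adding the outer zone gives
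$$W\preceq n^{\nu-1}+\sqrt{\bar S/n}+n^{-\iota}\delta .$$
Substitute this in (4.9). The last term is absorbed on the left, which proves (4.2).

*Step 5: proof of (4.3).* Now take $v=\mu'$ and $\kappa=\min\{1,\sqrt{\bar S/S}\}$. Let $\Delta$ be $n^\varepsilon$ times the last term of (4.2). Since $I_1(\varepsilon^2)<I_1(0)$, the term $P_\theta(B^c)$ in (4.7) exceeds $n^{\nu-1}$ by a power of $n$. Therefore $D\ge\zeta\mathbf 1_{\rm inner}$.

On the $j$th inner cell, use (4.4), the identity $k_\theta k_{\mu'}=e^{\theta\cdot\mu'}k_{\theta+\mu'}$, and Lemma 2.3(2). They give, uniformly,
$$T(\theta)\preceq\sqrt{S/n}\,e^{\theta\cdot\mu'-|\mu'|^2/2}\le\sqrt S\,e^{-j/2}\zeta(\theta).$$
Thus $T\preceq\min\{\kappa^{-1},\sqrt Se^{-j/2}\}(D+\kappa T/2)$ there. On the middle cell, use the factor $\kappa^{-1}$. In (4.8), apply $\sqrt Se^{-j/2}$ to the last term and $\kappa^{-1}$ to the others. This gives
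$$n\int_{\rm cell}T\,dw\preceq n^{C\varepsilon}\bar S/\kappa+n^\lambda\sqrt S\preceq n^{C\varepsilon}\Big(\bar S+\sqrt{\bar SS}\Big).$$
Finally, for the restriction $w'$ of $w$ to the inner and middle zones,
$$\pi k_{w'}/f\le2\pi(1-\pi_*)\mathbf 1_Bk_{w'}+\pi_*^2+\pi\mathbf 1_{B^c}.$$
The last two terms sum over the sample to $\preceq S_*+n^s$. □

## 5 From Fitted Mass to Power

This section compares the coupled likelihoods and proves the main results. Convexity gives the upper comparison. Indeed, (2.5) gives $\Lambda(X)-\Lambda(Z)\le|\mu|\sum_i\xi_i|g_i|$, with $g_i$ computed from $X$. Markov's inequality conditional on $X$ and Lemma 2.2 then show that, for a concentrated fit,
$$\Lambda(X)-\Lambda(Z)\preceq\sum_i\pi(X_i)u_i+n^{C\varepsilon}npV.\tag{5.1}$$
Without concentration, we still have $\Lambda(X)-\Lambda(Z)\preceq np$.

### 5.1 Planting observations

The lower comparison comes from adding atoms to the null fit. In this subsection $c<\gamma$, and $V$, $\Psi$, $g_i$ refer to the null sample.

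**Lemma 5.1.** *Fix $b\in(0,1)$. Let $J$ contain each index independently with probability $q=n^{-b}$, independently of $Z$. Obtain $x'$ from $Z$ by moving the points in $J$ to arbitrary positions of norm at most $R_*$. Suppose that a measure $w^+$ of mass $N/n$ satisfies $k_{w^+}\ge e^4$ at $N$ of the moved points. Then*
$$\Lambda(x')\ge\Lambda(Z)+N-O_{\mathbb P}(n^{C\varepsilon}nqV).$$

*Proof.* Translate the null fit by $\bar x'-\bar Z$, multiply it by $1-N/n$, and add $w^+$. The mean $\bar x'$ is polynomially small, so each of the $N$ points contributes at least $3$. The factor $1-N/n$ costs at most $2N$ in total. Lemma 2.1 therefore gives
$$\Lambda(x')\ge\Lambda(Z)+N-\sum_{i\in J}\{\Psi(Z_i-\bar Z)+V\}-|\bar x'-\bar Z|\sum_i|g_i| .$$
Given $Z$, the first sum has nonnegative terms and mean at most $2qnV$. Also $|\bar x'-\bar Z|\le2R_*|J|/n$, and $\sum|g_i|\le n^{1+C\varepsilon}V$ by Lemma 2.2. □

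We apply this to $x'=X$ in two ways.

- *Radial planting.* Put mass $1/n$ at each marked point with $|X_i|^2\ge2\gamma(L+4)$. If $s>0$, then $N=n^{s+o_{\mathbb P}(1)}$.
- *Cluster planting.* Suppose $\tau\ge0$ and $\beta+\tau^2<\min\{1,(\rho+\tau)^2/\gamma\}$. Use the marked points with $Z_i\cdot e_1\ge\tau R$, and one atom at $(\rho+\tau)Re_1$. Then $N=n^{1-\beta-\tau^2+o_{\mathbb P}(1)}$.

Planting also identifies the scale below which a change of likelihood is invisible.

**Lemma 5.2.** *If $\Lambda(X)-\Lambda(Z)\ge n^b$ with probability tending to one for some $b>\nu_+/2$, then $\Lambda$ detects. If $\nu>0$ and $\Lambda(X)-\Lambda(Z)\preceq n^b$ for some $b<\nu/2$, then $\Lambda$ is powerless.*

*Proof.* The first claim follows from (3.1) and Chebyshev's inequality.

For the second, choose $b_+<b'<\nu/2$ and $q=n^{b'-1}$. Move the points in $J$ to independent draws from $P_0$ conditioned on $E'=\{2\gamma(L+4)\le|x|^2\le R_*^2\}$. The resulting sample $x'$ is i.i.d. Its marginal has chi-square divergence from $P_0$ at most $q^2/P_0(E')=o(1/n)$. So its law is within $o(1)$ of the null in total variation.

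Because $V$ is polynomially small, Lemma 5.1 gives $\Lambda(x')\ge\Lambda(Z)+n^{b'}/2\ge\Lambda(X)$ with probability tending to one. Hence $\mathbb P_1\{\Lambda>t\}\le\mathbb P_0\{\Lambda>t\}+o(1)$ uniformly in $t$. □

### 5.2 The case $c\ge\gamma$

Here $\nu=1$, and both theorems assert that $\Lambda_\gamma$ has boundary $1/2$.

Let $\beta>1/2$. By (2.2), we can select $N=n^{1-o_{\mathbb P}(1)}\le n/2$ null points with $|Z_i|^2\ge2\gamma(L+4)$. Giving each mass $1/n$, with the rest at $\bar Z$, shows that $\Lambda(Z)\ge N$. Dilating the fit and applying Jensen's inequality gives $\Lambda(tZ)\ge t^2\Lambda(Z)$ for $t\ge1$.

Take $t=1+n^{-b}$ with $1/2<b<\beta$. The law of $tZ$ is within $o(1)$ of the null in total variation. Since $\Lambda(X)-\Lambda(Z)\preceq np$, we have $\Lambda(tZ)\ge\Lambda(X)$ with probability tending to one. So $\Lambda$ is powerless.

Let $\beta<1/2$. For the null fit, put $y_i=nf(Z_i)e^{-|Z_i|^2/(2\gamma)}\ge1$. Then
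$$\Lambda(Z)=\sum_i|Z_i-\bar Z|^2/(2\gamma)-nL+\sum_i\log y_i .$$
Lemma 2.3(1) gives $\hat P[\chi f]\le4M$. By Jensen's inequality and $c\ge\gamma$,
$$\hat P\log y\le\log(4M)+\hat P\{L-|x|^2/(2\gamma)\}_+=o_{\mathbb P}(L).$$
Let $m$ be the number of marked points. Give each mass $1/n$, and multiply the null fit by $1-m/n$. Passing from $Z$ to $X$ increases the centered sum of squares by $\{2r+o_{\mathbb P}(1)\}mL$. Hence
$$\Lambda(X)-\Lambda(Z)\ge\{r/\gamma+o_{\mathbb P}(1)\}mL-2m-\sum_i\xi_i\log y_i=\{r/\gamma+o_{\mathbb P}(1)\}mL .$$
Since $\operatorname{Var}\Lambda(Z)\le nd$ by Lemma 2.1, $\Lambda$ detects.

### 5.3 Proofs of the main results

*Proof of Theorem 1.1.* Section 5.2 covers $c\ge1$.

If $c=0$, then $a_1=1$ and $I_1(r)=(1-\rho)_+^2$, so $\beta_1=\beta_{\rm opt}$. Every test is powerless when $h<0$. When $h>0$, Proposition 3.1 gives $\Lambda(Z)\preceq1$. On the other hand, $\Lambda(X)\ge\ell-n|\bar X|^2/2$, and
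$$n|\bar X|^2\preceq1+n^{1-2\beta}.\tag{5.2}$$
Detection follows from (2.3) and $h>1-2\beta$. We now assume $0<c<1$.

Suppose $\max\{h,s\}<\nu/2$. We may assume $h\ge0$. If $r\ge\beta$, then $\Lambda(X)-\Lambda(Z)\preceq np=n^h$. If $r<\beta$, combine (5.1) and Proposition 4.2 with $\nu-\beta<s$ and $np^2\le S$. This gives
$$\Lambda(X)-\Lambda(Z)\preceq n^{C\varepsilon}(n^h+n^s+n^{2\lambda}).$$
For small $\varepsilon$, (4.1) and Lemma 5.2 show that $\Lambda$ is powerless.

Suppose instead that $b=\max\{h,s\}>\nu/2$. For the null fit, (4.2) gives
$$np\delta\preceq n^{\nu-\beta}+n^{C\varepsilon}n^{1/2-\beta+\lambda}.\tag{5.3}$$
Here $\nu-\beta<s\le b$ and $1/2-\beta+\lambda<h/2+\nu/4<b$. So the error in Lemma 5.1 is polynomially smaller than $n^b$. If $s\ge h$, radial planting and Lemma 5.2 prove detection. If $h>s$ and $r\ge\beta$, use cluster planting with a small $\tau>0$.

There remains the case $h>s$ and $r<\beta$. Use the competitor $(1-p)\hat G+p\delta_\mu$, where $\hat G$ is the null fit. Since $(1-\pi)f+\pi\ge f^{1-\pi}$,
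$$\Lambda(X)+\frac{n|\bar X|^2}2\ge\ell+\sum_i\{1-\pi(X_i)\}\log f(X_i).$$
Subtract $\Lambda(Z)\le\sum_i\log f(Z_i)$ and apply Lemma 2.2. We obtain
$$\ell-\{\Lambda(X)-\Lambda(Z)\}\preceq n|\bar X|^2+\sum_i\pi(Z_i)u_i+\sum_i\xi_iu_i+n^{C\varepsilon}np\delta .$$
Given $Z$, the third term has mean $npW\le np\delta$. By (4.3), the second is $\preceq n^s+n^{C\varepsilon}(n^{2\lambda}+n^{\lambda+h/2})$. With (5.2) and (5.3), the right side is therefore polynomially smaller than $n^h$. Equation (2.3) and Lemma 5.2 prove detection.

Finally, consider the simple-null statistic. The added term is nonnegative and is $O_{\mathbb P}(d)$ under the null, so detection is preserved. In the powerless region with $c>0$, (5.2) makes it polynomially smaller than $n^{\nu/2}$. The comparisons with $x'$ and $tZ$ therefore still apply. □

*Proof of Theorem 1.2.* By Section 5.2, assume $c<\gamma$.

If $\beta<\beta_\gamma(r)$, radial or cluster planting gives $N=n^{b+o_{\mathbb P}(1)}$ with $b>\nu_+/2$. Choosing the better of the two, we may assume $b\ge s$. By Proposition 3.2, the error in Lemma 5.1 is $\preceq n^{\nu_+-\beta+C\varepsilon}$, which is polynomially smaller. Thus $\Lambda$ detects.

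Let $\beta>\beta_\gamma(r)$, so that $s<\nu_+/2$ and (3.4) holds. If $\nu<0$, apply Proposition 3.2 with $\gamma'=\gamma$ and $\gamma''$ close to $\gamma$. It gives $\Lambda=0$ with probability tending to one under both hypotheses.

If $\nu>0$, then (3.5) allows $\Theta=\{|\theta|>\varepsilon R\}$ in Lemma 4.1. Together with (5.1) and Proposition 3.2, this gives
$$\Lambda(X)-\Lambda(Z)\preceq n^{s+C\varepsilon}+n^{\nu/2-\eta}.$$
Lemma 5.2 completes part 1.

For part 2, we use the following null result from [RPT26, Sections 1.1 and 4.2]. For $0<c<\infty$, there are deterministic $\gamma_n\to\gamma_c$ such that $L\{\Gamma(Z)-\gamma_n\}$ converges to a nondegenerate Gumbel law. If $\beta<\beta_{\gamma_c}(r)$, continuity gives $\beta<\beta_\gamma(r)$ for some $\gamma>\gamma_c$. The planting argument then shows that $\Lambda_\gamma(X)>0$ with probability tending to one, so $\Gamma$ detects.

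Let $\beta>\beta_{\gamma_c}(r)$. By (2.4), $\Gamma(x)\le\gamma$ exactly when
$$F^x_\gamma(z):=\hat P\exp\{z\cdot(x-\bar x)-\gamma|z|^2/2\}\le1\quad\text{for all }z.$$
This field decreases in $\gamma$, and it suffices to consider $|\gamma z|\le R_*$. Apply (3.4) at $\gamma_c$, and choose $\gamma_0\le\gamma''<\gamma'<\gamma_c$ with $1-\beta-I_{\gamma''}(r)<0$. With probability tending to one, every marked point is good and has squared norm at most $2\gamma''L$. By (3.5) and Lemma 2.3(1), the marked points contribute $o(1)$ to $F^X_{\gamma'}$ uniformly.

Fix $a>0$ and put $\gamma=\Gamma(Z)+a/L$, which exceeds $\gamma'$ with probability tending to one. The central argument in Proposition 3.2, applied to the whole sample, gives $F^X_\gamma\le F^X_{\gamma'}\le1$ on $\{|z|\le\varepsilon R\}$. Outside this ball,
$$F^X_\gamma(z)\le\{1+o(1)\}e^{-a\varepsilon^2}F^Z_{\Gamma(Z)}(z)+o(1)<1 .$$
Hence $\Gamma(X)\le\Gamma(Z)+o_{\mathbb P}(1/L)$. The continuity of the Gumbel law makes $\Gamma$ powerless. □

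*Proof of Corollary 1.3.* The case $c=0$ was noted above. If $c=\infty$, every boundary equals $1/2$. So let $0<c<\infty$.

The function $\gamma\mapsto\beta_\gamma(r)$ is continuous on $(1,\infty)$ and nonincreasing beyond $\gamma_c$. Its limit as $\gamma\downarrow1$ is at most $\beta_1(r)$. It therefore suffices to prove strict inequality at each $\gamma\in[1,\gamma_c]$.

The function $a\mapsto a\beta_{\rm opt}(r/a)$ is strictly increasing, and $a_1<1$. For $\gamma>1$,
$$C_\gamma(r)<\max_{\tau\ge0}[\min\{1,(\rho+\tau)^2\}-\tau^2]=1-(1-\rho)^2\le\beta_{\rm opt}(r).$$
The first inequality is strict because this maximum is attained only at $\tau=1-\rho$.

It remains to bound the radial curve. Put $J=I_\gamma(0)\in[0,1]$, so that $a_\gamma=(1+J)/2$. If $J\le r$, then $a_\gamma\le(1+r)/2<\beta_{\rm opt}(r)$.

If $J>r$, put $\sigma=\rho/\sqrt J$ and $1-t=(1-\sigma)(1-c/\gamma)$. Then $t>\sigma$, and concavity gives $(1-t)\gamma+c\log t\ge(1-\sigma)J$. Hence $I_\gamma(r)>(\sqrt J-\rho)^2$, and
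$$a_\gamma-I_\gamma(r)<\max_{\rho\le y\le1}\Big\{\frac{1+y^2}2-(y-\rho)^2\Big\}=\beta_{\rm opt}(r).\qquad\square$$

## References

[Cha19] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2019.

[CW14] T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2014.

[DJ04] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

[GGMT26] S. Ghosh, A. Guntuboyina, S. Mukherjee, and H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.

[GKV18] J. Gu, R. Koenker, and S. Volgushev. Testing for homogeneity in mixture models. *Econometric Theory* 34, 2018.

[Har85] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, 1985.

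[HSW26] Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[JZ16] W. Jiang and C.-H. Zhang. Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* 26, 2016.

[JZ19] W. Jiang and C.-H. Zhang. Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* 25, 2019.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

[RPT26] Radial phase transitions for Gaussian mixture NPMLEs in fixed and growing dimensions. Draft, 2026.

[SG20] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 2020.

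[Uga50] T. Ugaheri. On the general potential and capacity. *Japan. J. Math.* 20, 1950.

[VAC17] N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.* 45, 2017.

[ZV26] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
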